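# The Central Atom of a High-Dimensional Gaussian Mixture NPMLE Vanishes at Channel Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

How does a fitted Gaussian mixture get from one component to one component per observation? We fit the nonparametric maximum likelihood estimator (NPMLE) with kernel covariance $I_d$ to $\sqrt v\,Z_1,\dots,\sqrt v\,Z_n$, where the $Z_i$ are independent standard Gaussian vectors, and follow it as $v$ increases. For fixed $\delta>0$, the following statements hold with probability tending to one.

If $d\ge\delta\log n$, the last transition occurs at a variance $v_\dagger$ satisfying $\frac d2\log(1+v_\dagger)=\log n+O(n^{-c})$. This is where the sample, viewed as a codebook, has rate equal to the Gaussian channel capacity. Above $v_\dagger$ the NPMLE has exactly $n$ atoms. At $v_\dagger$ the maximizers form a segment whose interior points have $n+1$ atoms, and the central atom loses its remaining mass in a jump. If $d/(\log n)^3\to\alpha\in[0,\infty]$, the jump tends to $e^{-2/\sqrt\alpha}$.

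If $d\ge(2+\delta)\log n$, we determine the entire path. The NPMLE is unique except at $v_\dagger$. Below $v_\dagger$ it consists of a central atom and atoms attached to single observations, with masses given by a water-filling rule. Each observation acquires an atom once and keeps it. The constant $2$ in this description cannot be lowered. When also $\log d=o(\log n)$, we find the limiting support profile, which changes form at $d\asymp(\log n)^2$.

## 1 Introduction

With wide enough kernels, the NPMLE of a Gaussian sample is one atom at the sample mean. With narrow enough kernels, it has an atom beside every observation. The first steps between these extremes were determined in [Rad26]. As the kernels narrow, the observations of largest norm acquire atoms according to a Poisson process. Throughout that critical window the estimator is unique and continuous, and its central atom keeps almost all the mass. We ask what eventually becomes of the central atom. It does not fade out: it survives until the last observation is due to receive an atom, and then it disappears discontinuously.

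Let $d=d_n$, let $Z_1,\dots,Z_n$ be independent $\mathcal N(0,I_d)$ vectors, and for $v>0$ put

$$X_i=\sqrt v\,Z_i,\qquad R_i=\frac{|X_i|^2}{2},\qquad L=\log n.\tag{1.1}$$

An NPMLE at variance $v$ is a probability measure $G$ on $\mathbb R^d$ maximizing

$$\sum_{i=1}^n\log\int e^{-|X_i-t|^2/2}\,G(dt).$$

Increasing $v$ is equivalent to narrowing the kernels. The model of [Rad26] is $v=1-\varepsilon\le1$; here $v>1$ is also allowed. One sample is used for all $v$.

### 1.1 Main results

Our first theorem describes the end of the path. In the statements, $c>0$ and the implied constants depend only on $\delta$, and "near" means within distance $O(n^{-c})$.

**Theorem 1.1.** *Fix $\delta>0$ and suppose $d\ge\delta\log n$. With probability tending to one, there is a variance $v_\dagger$ such that*

$$\frac d2\log(1+v_\dagger)=\log n+O(n^{-c})\tag{1.2}$$

*and the following hold.*

1. *For every $v>v_\dagger$, the NPMLE is unique and has exactly $n$ atoms. One lies near each observation and has mass $\{1+O(n^{-c})\}/n$.*

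2. *At $v=v_\dagger$, the NPMLEs form a line segment with distinct endpoints $G_-$ and $G_+$. Its interior points have exactly $n+1$ atoms: one near each observation, and a central atom near the origin. The central mass is zero in $G_+$, and in $G_-$ it is*
$$J_n=\{1+O(n^{-c})\}\,\frac1n\exp\Big\{\min_iR_i\Big\}.\tag{1.3}$$

3. *The NPMLE is unique for $v<v_\dagger$ sufficiently close to $v_\dagger$. It converges weakly to $G_-$ as $v\uparrow v_\dagger$ and to $G_+$ as $v\downarrow v_\dagger$.*

*Moreover, if $d/(\log n)^3\to\alpha\in[0,\infty]$, then*

$$J_n\xrightarrow{\mathbb P}\exp\{-2/\sqrt\alpha\}.\tag{1.4}$$

The quantity $\frac12\log(1+v)$ is the capacity of the Gaussian channel with power $v$, and $(\log n)/d$ is the rate of the codebook $X_1,\dots,X_n$. Equation (1.2) says that they agree at $v_\dagger$, with a polynomially small error. If $d\ge(2+\delta)\log_2n$, then $v_\dagger<1$, so the transition occurs within the variance-inflated model of [Rad26].

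When $d\gg(\log n)^3$, almost all the mixing mass moves in the jump. Even when $J_n$ is small, the empirical Bayes estimate for the innermost observation jumps from near the origin to near the observation itself; see Remark 4.2.

Above dimension $2\log n$, this is the only discontinuity.

**Theorem 1.2.** *Fix $\delta>0$ and suppose $d\ge(2+\delta)\log n$. With probability tending to one, the NPMLE is unique and weakly continuous in $v$ on $(0,\infty)\setminus\{v_\dagger\}$. There are birth times $v_1,\dots,v_n>0$, with $\max_iv_i=v_\dagger$, such that for every $v<v_\dagger$ the NPMLE is*

$$\pi_0\delta_\tau+\sum_{i:\,v_i<v}\pi_i\delta_{t_i},\qquad \tau\text{ near }0,\quad t_i\text{ near }X_i,\tag{1.5}$$

*with all displayed masses positive. Setting $\pi_i=0$ when $v\le v_i$, one has, uniformly in $i$ and $v<v_\dagger$,*

$$n\pi_i=\big(1-n\pi_0e^{-R_i}\big)_++O(n^{-c}).\tag{1.6}$$

*In particular, the support size is nondecreasing on $(0,\infty)\setminus\{v_\dagger\}$, from $1$ to $n$.*

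Neither theorem places an upper bound on $d$. Proposition 4.5 shows that (1.5)–(1.6) fail when $\delta\log n\le d\le(2-\delta)\log n$. We make no claim for $d=o(\log n)$.

By (1.6), the energy needed to acquire an atom is $\log(n\pi_0)$. It falls as the central atom loses mass, so earlier births promote later ones. To describe this feedback, let $Y$ be standard normal with distribution function $\Phi$, and define

$$\zeta_\sigma(y)=\frac1\sigma\log\mathbb E\,e^{\sigma\min(y,Y)},\qquad \Pi_\sigma(y)=\mathbb E\,e^{-\sigma(y-Y)_+}.\tag{1.7}$$

The endpoint cases are $\zeta_0(y)=\mathbb E\min(y,Y)$, $\Pi_0=1$, $\zeta_\infty(y)=y$ and $\Pi_\infty(y)=\Phi(-y)$. Each $\zeta_\sigma$ is an increasing bijection from $\mathbb R$ onto $(-\infty,\sigma/2)$.

**Corollary 1.3.** *Suppose $d\ge(2+\delta)\log n$, $\log d=o(\log n)$, and $\sigma_n:=L\sqrt{2/d}\to\sigma\in[0,\infty]$. Let $v$ be a deterministic sequence with $(vd/2-L)/\sigma_n\to\zeta_\sigma(y)$ for some $y\in\mathbb R$. Then the support size $\widehat K_n$ and the central mass satisfy*

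$$\widehat K_n/n\xrightarrow{\mathbb P}\Phi(y),\qquad \pi_0\xrightarrow{\mathbb P}\Pi_\sigma(y).$$

Counting the observations with $R_i>\log n$ would give the fraction $\Phi(\zeta_\sigma(y))$ instead. This is strictly too small whenever $\sigma<\infty$, that is, once $d\gtrsim(\log n)^2$.

### 1.2 Ideas of the proof

Suppose that observation $i$ is explained only by a central atom and its own atom. Its fitted value is then $\pi_0e^{-R_i}+\pi_i$, and optimizing $\pi_i$ gives (1.6). Summing the masses and dividing by $\pi_0$ gives

$$\sum_i\min\{e^{-R_i},(n\pi_0)^{-1}\}=1.$$

This can be solved only while $\sum_ie^{-R_i}\ge1$, and that sum is close to $n(1+v)^{-d/2}$. At equality, every $\pi_0\le n^{-1}e^{\min_iR_i}$ is a solution. This heuristic explains both the capacity threshold and the jump.

The difficulty is that up to $n+1$ atoms interact, so a perturbation of the one-atom fit is not available. We start at the opposite end of the path and decrease $v$. If the dual weights have the predicted form to accuracy $L^{-3}$, a dimension-free concentration estimate locates every possible atom. The optimality equations then return the same form to accuracy $n^{-c}$, which lets the description continue. The exact segment of maximizers comes from a transversal crossing of the central constraint. Monotonicity comes from differentiating the optimality equations in $v$.

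### 1.3 Related literature

The closest work is [Rad26]. We take from it the variance path and the view of the optimality condition as a field of Gaussian bumps. Its edge-mass formula is, to leading order, the case $\pi_0\to1$ of (1.6), with boundedly many edge atoms. Within that window it gives finer information than we do and covers every $d\ge2$.

The estimator originates with Kiefer and Wolfowitz [KW56], and Lindsay [Lin83] showed that some maximizer has at most $n$ atoms. Soloff, Guntuboyina and Sen [SGS25] found a segment of maximizers for a suitably scaled equilateral triangle. Wang [Wan26] proved that the NPMLE is unique for Lebesgue-almost every dataset, hence almost surely at each fixed $v$. Theorem 1.1 shows that the scaling ray of a typical high-dimensional sample nevertheless meets the exceptional set. Support bounds in fixed dimension appear in [PW20, HSW26]. Aragam and Yang [AY24] study the NPMLE across bandwidths and note that their results do not give monotonicity of the number of atoms.

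The same optimization computes the rate–distortion function of the empirical distribution, and varying $v$ is deterministic annealing [Ros94]. Discontinuous support switches are known in small finite-alphabet examples [Agm22]. A transition at capacity is also known for the estimation error when the prior is *given* to be a random codebook [MGS08]. Random-energy-model methods describe unweighted Gaussian-bump fields in dimension proportional to $\log n$ [LM23, BM24]. In our problem the bump heights are themselves determined by the optimization.

## 2 Likelihood Geometry and Uniform Estimates

This section records the optimality equations and proves the probabilistic estimates behind both theorems. The estimates concern an explicit two-parameter family of bump heights and do not involve the NPMLE.

### 2.1 Notation and the contact equations

Throughout, $d\ge\delta L$ and $n$ is large. Positive constants $C,c$ depend only on $\delta$. The symbol $\mathsf o$ denotes a quantity of norm at most $n^{-c}$, where $c$ may change at each occurrence. Thus $\mathsf o$ absorbs powers of $L$. Bounds are uniform over indices and over the stated ranges of parameters.

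Put $k(t,x)=e^{-|t-x|^2/2}$ and $M_i(G)=\int k(t,X_i)\,G(dt)$. We use the following facts from [SGS25, Lemma 1]. An NPMLE with at most $n$ atoms exists, and all NPMLEs have the same fitted values $M_i$. A probability measure $G$ is an NPMLE if and only if $\sum_ik(t,X_i)/\{nM_i(G)\}\le1$ for every $t$, and equality then holds on its support.

For the optimal fitted values, define

$$h_i=\frac1{nM_i},\qquad p_i(t)=h_ik(t,X_i),\qquad \Gamma(t)=\sum_ip_i(t)\le1.\tag{2.1}$$

In particular $h_i\le\Gamma(X_i)\le1$. A *contact* is a point where $\Gamma=1$. The NPMLEs are exactly the nonnegative measures on the contact set that satisfy

$$n\int p_i(t)\,G(dt)=1\qquad(1\le i\le n).\tag{2.2}$$

Summing (2.2) shows that such a measure has total mass one. If $\mu(t)$ and $\Sigma(t)$ are the mean and covariance of the observations under the weights $p_i(t)/\Gamma(t)$, then

$$\nabla\log\Gamma(t)=\mu(t)-t,\qquad \nabla^2\log\Gamma(t)=\Sigma(t)-I_d.\tag{2.3}$$

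Hence every contact lies in the convex hull of the sample.

In the coordinate $t/\sqrt v$, all NPMLEs live on one compact set, and the likelihood is jointly continuous in $(v,G)$. Weak limits of NPMLEs are therefore NPMLEs. It follows that $h$ is continuous in $v$, and that the NPMLE is continuous wherever it is unique.

By the chi-square Chernoff bounds, we can fix $\beta=\beta(\delta)\in(0,1)$ with $\beta^2/4\le\delta/(2+\delta)$ and $\mathbb P\{\chi^2_d\notin[\beta d,d/\beta]\}\le n^{-3}$. With probability tending to one,

$$\beta d\le|Z_i|^2\le d/\beta,\qquad |Z_i-Z_j|^2\ge\beta d\quad(i\ne j).\tag{2.4}$$

Set

$$v_-=\frac{\beta L}{d},\qquad v_+=\frac{100L}{\beta d},\qquad \theta_0=\frac{\beta^2L}4,\qquad \theta_1=\min\Big\{L,\frac d{2+\delta}\Big\},$$

and write $V=[v_-,v_+]$ and $\Theta=[\theta_0,\theta_1]$. On (2.4), for $v\in V$,

$$2\theta_0\le R_i\le CL,\qquad |X_i-X_j|\ge\beta\sqrt L\quad(i\neq j).\tag{2.5}$$

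At $v_-$ every $R_i$ is at most $L/2$. For $v\ge v_+$ all pairwise distances are at least $10\sqrt L$.

### 2.2 Capped radial weights

Let $X\sim\mathcal N(0,vI_d)$ and $R=|X|^2/2$. Define

$$b_\theta(r)=\min\{e^{-r},e^{-\theta}\},\qquad b_i=b_\theta(R_i),\qquad w_i(\theta)=e^{R_i}b_i,\qquad m(v,\theta)=n\,\mathbb E\,b_\theta(R).\tag{2.6}$$

The numbers $w_i(\theta)=\min\{1,e^{R_i-\theta}\}$ are the predicted values of $h_i$. Note that $w_i(\theta_0)=1$ on (2.5). For $v\in V$ we have $\mathbb P\{R\le\theta_0\}\le n^{-3}$, so

$$m(v,\theta_0)=n(1+v)^{-d/2}+\mathsf o.\tag{2.7}$$

The first lemma says that the weighted Gaussian cloud is strictly narrower than the kernel, even when $v>1$.

**Lemma 2.1.** *There is $\kappa=\kappa(\delta)\in(0,1)$ such that, for $v\in V$, $\theta\in\Theta$ and $t\in\mathbb R^d$, with $m=m(v,\theta)$,*

$$n\,\mathbb E[b_\theta(R)e^{t\cdot X}]\le m\,e^{(1-\kappa)|t|^2/2},\qquad n\,\mathbb E[b_\theta(R)R]\le(1-\kappa)\,m\,d/2.$$

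*Proof.* Let $\mathbb E_*$ denote expectation after reweighting the law of $X$ by $b_\theta(R)$ and normalizing. This law is rotation invariant, so its odd moments vanish and

$$\mathbb E_*(t\cdot X)^{2j}=\frac{\mathbb E_*R^j}{(d/2)(d/2+1)\cdots(d/2+j-1)}\,\mathbb E(t\cdot Z_1)^{2j}.$$

It therefore suffices to show that $\mathbb E_*R^{j+1}/\mathbb E_*R^j\le(1-\kappa)\ell$ for every $j\ge0$, where $\ell=d/2+j$. This ratio is the mean of the density proportional to $r^{\ell-1}\exp\{-r/v-\max(r,\theta)\}$.

Since $v\le100/(\beta\delta)$, there is $\omega=\omega(\delta)<1$ with $v/(1+v)\le\omega$ and $\theta\le\omega d/2$. Put $\omega'=(1+\omega)/2$. For $r>\omega'\ell$, the logarithmic derivative of the density is at most

$$\ell/r-1/v-1\le1/\omega'-1/\omega=:-\lambda<0.$$

The excess over $\omega'\ell$ is thus stochastically dominated by an exponential variable of rate $\lambda$. The mean is at most $\omega'\ell+1/\lambda$. As $d\to\infty$, we may take $\kappa=(1-\omega)/4$. □

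### 2.3 Dimension-free concentration

Call $(v,\theta)\in V\times\Theta$ *admissible* if $\sum_ib_i\le2$. The next lemma controls the weighted sample at the origin.

**Lemma 2.2.** *With probability tending to one, every admissible pair satisfies:*

1. *$m(v,\theta)=\sum_ib_i+\mathsf o$;*
2. *$\|\sum_ib_iX_iX_i^\top\|_{\rm op}\le\min\{(1-\kappa)m,\ CL/d\}+\mathsf o$;*
3. *$\sum_{i:R_i\le r}b_iR_i^lX_i=\mathsf o$ for every $r$ and $l\in\{0,1\}$;*
4. *$\sum_{i:|R_i-\theta|\le\epsilon}b_i\le C\epsilon d+\mathsf o$ for every $\epsilon\in(0,1]$.*

*Proof.* We start from two estimates that involve neither $v$ nor $\theta$. First, with probability tending to one, every interval $H$ satisfies

$$\big|\#\{i:|Z_i|\in H\}-\mu_H\big|\le L\sqrt{\mu_H}+L^2,\qquad \mu_H=n\,\mathbb P\{|Z_1|\in H\}.\tag{2.8}$$

This follows from Bernstein's inequality, a union bound over the intervals whose endpoints are $j/n$-quantiles, and sandwiching.

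Second, order the sample by increasing norm. The directions $U_i=Z_i/|Z_i|$ remain independent and uniform. The vectors $U_i$ and the matrices $W_i=U_iU_i^\top-I_d/d$ are centered and have Euclidean norm at most one. The bounded-differences inequality and a union bound give, with probability tending to one,

$$\Big|\sum_{i\le\ell}U_i\Big|+\Big\|\sum_{i\le\ell}W_i\Big\|_{\rm F}\le L\sqrt\ell\qquad(1\le\ell\le n).$$

Let $g:[0,\infty)\to[0,\gamma]$ be nonincreasing. Writing $g=\int_0^\gamma\mathbf 1_{\{g>y\}}\,dy$ and applying Cauchy–Schwarz to the two estimates gives

$$\Big|\sum_ig(R_i)-n\mathbb Eg(R)\Big|\le L\sqrt{\gamma\,n\mathbb Eg(R)}+L^2\gamma,$$

$$\Big|\sum_ig(R_i)U_i\Big|+\Big\|\sum_ig(R_i)W_i\Big\|_{\rm F}\le L\Big\{\gamma\sum_ig(R_i)\Big\}^{1/2}.$$

Since $b_\theta\le e^{-\theta_0}=\mathsf o$, the choice $g=b_\theta$ gives $m\le3$ and part 1.

Let $\bar R=CL$ bound all the $R_i$. For $r\le\bar R$ and $0\le l\le3/2$, the function $x^lb_\theta(x)\mathbf 1_{\{x\le r\}}$ is the difference of $\bar R^lb_\theta(x)\mathbf 1_{\{x\le r\}}$ and $(\bar R^l-x^l)b_\theta(x)\mathbf 1_{\{x\le r\}}$. Both are nonnegative, nonincreasing and at most $L^2b_\theta$, so the error bounds above are $\mathsf o$ for each. This proves part 3 and gives

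$$\sum_ib_iX_iX_i^\top=\frac2d\Big(\sum_ib_iR_i\Big)I_d+\mathsf o,\qquad \sum_ib_iR_i\le n\,\mathbb E[b_\theta(R)R]+\mathsf o.$$

Part 2 follows from Lemma 2.1 and $R_i\le CL$.

Finally, the density $f$ of $R$ satisfies $f(x)\ge(x/r)^{d/2-1}f(r)$ for $x\le r$. Hence $f(r)\le\frac d{2r}\mathbb P\{R\le r\}$. By (2.8), the sum in part 4 is at most

$$e^{-\theta}\big(4n\epsilon d\,\mathbb P\{R\le\theta+1\}+2L^2\big)\le4e\,m\,\epsilon d+\mathsf o.\qquad\square$$

Away from the origin, the field is bounded by its nearest bump plus a Gaussian background. To avoid a net in $\mathbb R^d$, we use Maurey's sampling argument [Pis81].

**Lemma 2.3.** *With probability tending to one, the following holds for every admissible pair and every $t$ in the convex hull of the sample. If $X_i$ is an observation nearest to $t$, then*

$$\sum_{j\ne i}w_j(\theta)\,k(t,X_j)\le m(v,\theta)\,e^{-\kappa|t|^2/2}+\mathsf o.$$

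*Proof.* By (2.5), $|t-X_j|\ge\beta\sqrt L/2$ for $j\ne i$. Each summand is therefore at most $B=n^{-\beta^2/8}$, and it suffices to bound

$$T(t)=\sum_{j=1}^n\min\{B,\ w_j(\theta)k(t,X_j)\}.$$

Put $\epsilon=B^{1/4}$ and $\ell=\lceil1/\epsilon\rceil$. Fix $v$, $\theta$ and indices $i_1,\dots,i_\ell$, and let $t=\ell^{-1}\sum_sX_{i_s}$. The selected observations contribute at most $\ell B=\mathsf o$ to $T(t)$.

Conditional on them, the other summands are independent and lie in $[0,B]$. By Lemma 2.1, their total mean is at most $\bar\mu=me^{-\kappa|t|^2/2}$. The exponential Markov inequality with parameter $\epsilon/B$, together with $e^\epsilon-1\le\epsilon+\epsilon^2$, shows that their sum exceeds $(1+\epsilon)\bar\mu+\epsilon$ with probability at most $e^{-\epsilon^2/B}=e^{-\epsilon^{-2}}$. Since $\ell L=o(\epsilon^{-2})$, this survives a union bound over all $n^\ell$ tuples and a grid of mesh $1/n$ in $(\log v,\theta)$.

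Now let $t$ be any convex combination of the observations. Sampling $\ell$ indices from its weights shows that some such average lies within $\max_j|X_j|/\sqrt\ell=\mathsf o$ of $t$. Move $t$ to that average, and round $v$ and $\theta$ up to the grid while keeping $t/\sqrt v$ fixed. By (2.5), this changes $|t|^2$ and the logarithm of each summand by $\mathsf o$. It does not increase $m$, which is at most $3$ by admissibility. □

## 3 Contacts and Masses at a Fixed Variance

From now on we work on the intersection of (2.4) with the events in Lemmas 2.2 and 2.3. This section describes all NPMLEs at a variance where the heights are roughly as predicted. It then shows that the prediction is much more accurate than was assumed.

Call $v\in V$ *regular* if, for some $\theta\in\Theta$,

$$\max_i\big|\log\{h_i/w_i(\theta)\}\big|\le L^{-3}.\tag{3.1}$$

The set of regular variances is closed. Let $B_0,B_1,\dots,B_n$ be the closed balls of radius $1/L$ around $0,X_1,\dots,X_n$. Let $A=A(v)\subseteq[n]$ be the set of $i\ge1$ for which $B_i$ contains a contact.

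### 3.1 Localization

**Lemma 3.1.** *Suppose that $v$ is regular or that $v\ge v_+$.*

1. *Every contact lies in one of the balls, and each ball contains at most one. At every contact, $\Sigma(t)\preceq(1-\kappa/2)I_d$. If $v\ge v_+$, there is no contact in $B_0$.*

2. *For $i\ge1$ and $t\in B_i$,*
$$\sum_{j\ne i}(1+|t-X_j|^2)\,p_j(t)\le\mathsf o.\tag{3.2}$$
*If $h_i\ge1/2$, then $\Gamma$ has a unique maximizer $t_i$ in $B_i$. It is nondegenerate, $t_i=X_i+\mathsf o$, and $\Gamma(t_i)=h_i+\mathsf o$. In particular, $h_i=1-\mathsf o$ for $i\in A$.*

3. *For every $i\ge1$,*
$$\sum_{j\in A\setminus\{i\}}p_i(t_j)\le\mathsf o.\tag{3.3}$$

*Proof.* First let $v$ be regular, with $\theta$ as in (3.1). Then $\sum_ib_i\le e^{L^{-3}}\Gamma(0)\le e^{L^{-3}}$. The pair $(v,\theta)$ is admissible, and $m\le e^{L^{-3}}+\mathsf o$. If $t$ is a contact and $X_i$ is nearest to it, Lemma 2.3 gives

$$1\le e^{L^{-3}}\big\{k(t,X_i)+me^{-\kappa|t|^2/2}\big\}+\mathsf o.$$

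Since $|X_i|\ge\beta\sqrt L$, one term in braces is $\mathsf o$. The other is at least $1-CL^{-3}$. Thus $t$ lies within $CL^{-3/2}$ of $X_i$ or of the origin.

Moving $t$ within one ball changes each $k(t,X_j)$ by a factor $1+o(1)$. Lemma 2.3 at $t=X_i$ gives

$$\sum_{j\ne i}h_jk(X_i,X_j)\le\mathsf o,$$

which proves (3.2). If $h_i\ge1/2$, then (2.3) and (3.2) give $\nabla\log\Gamma(X_i)=\mathsf o$ and $\Sigma=\mathsf o$ throughout $B_i$. The rest of part 2 follows. For $j\in A$ we have $h_i\le1\le2h_j$, so $p_i(t_j)\le3h_jk(X_i,X_j)$. The last display now proves (3.3).

On $B_0$ we have $p_i(t)=\{1+o(1)\}b_i$ uniformly. If $B_0$ contains a contact, then $m=1+o(1)$. Lemma 2.2(2) gives $\Sigma\preceq(1-\kappa/2)I_d$ throughout $B_0$. Thus $\log\Gamma$ is strictly concave there, and the contact is unique.

Now let $v\ge v_+$. Any point $t$ is at distance at least $5\sqrt L$ from all observations except a nearest one, $X_i$. Therefore

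$$\sum_{j\ne i}(1+|t-X_j|^2)k(t,X_j)\le n^{-10}.$$

As $h_j\le1$, every contact has $k(t,X_i)\ge1-n^{-10}$ and lies in $B_i$. Part 2 follows as before, and (3.3) holds because each of its terms is at most $n^{-12}$. □

Write $\tau=t_0$ for the contact in $B_0$ when there is one, and put $p_i^a=p_i(t_a)$ for each contact $t_a$. Let $\pi_a$ be the mass of an NPMLE in $B_a$. By (3.2) and (3.3), the matrix $P=(p_i^j)_{i,j\in A}$ satisfies

$$\|P-\mathrm{Id}\|_{\ell_1\to\ell_1}+\|P-\mathrm{Id}\|_{\ell_\infty\to\ell_\infty}\le\mathsf o.\tag{3.4}$$

Equation (2.2) gives $n\pi_j\le2$ for $j\in A$. Using (3.3) in (2.2) then gives

$$n\pi_i+n\pi_0p_i^0=1+\mathsf o\qquad(1\le i\le n).\tag{3.5}$$

The second term is absent if there is no central contact.

### 3.2 The set of maximizers

Nonuniqueness occurs exactly when all $n+1$ balls contain contacts.

**Lemma 3.2.** *Suppose that $v$ is regular or that $v\ge v_+$. Then $v$ is of one of the following types.*

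- *Type I: $A\ne[n]$. The NPMLE is unique and $\pi_0>0$.*
- *Type II: $A=[n]$ and there is a central contact. The NPMLEs form a segment parametrized by $\pi_0\in[0,J]$, where $nJ=(1+\mathsf o)/\|p^0\|_\infty$. All of $\pi_1,\dots,\pi_n$ are positive when $\pi_0<J$, and at least one vanishes when $\pi_0=J$.*
- *Type III: $A=[n]$ and there is no central contact. The NPMLE is unique and $n\pi_i=1+\mathsf o$ for all $i\ge1$.*

*Proof.* If $A=[n]$, equation (2.2) reads

$$n(\pi_1,\dots,\pi_n)^\top=P^{-1}\mathbf 1-n\pi_0P^{-1}p^0.$$

By (3.4), coordinatewise, $P^{-1}\mathbf 1=\mathbf 1+\mathsf o$ and $P^{-1}p^0=p^0+\mathsf o\|p^0\|_\infty$. This proves the assertions for types II and III, with

$$\frac1{nJ}=\max_i\frac{(P^{-1}p^0)_i}{(P^{-1}\mathbf 1)_i}.$$

If $i\notin A$, then (3.5) forces $\pi_0>0$ and $n\pi_0p_i^0=1+\mathsf o$. Since (2.2) gives $n\pi_0p_j^0\le1$ for every $j$,

$$p_i^0\ge\tfrac12\|p^0\|_\infty\qquad(i\notin A).\tag{3.6}$$

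Let $\Delta$ be the difference of the mass vectors of two NPMLEs. The rows of (2.2) indexed by $A$ give $|\Delta_j|\le2|\Delta_0|\|p^0\|_\infty$ for $j\in A$. A row $i\notin A$ and (3.3) then give $|\Delta_0|p_i^0\le\mathsf o\,|\Delta_0|\|p^0\|_\infty$. By (3.6), $\Delta=0$. □

### 3.3 Improvement of the error

The next lemma replaces the tolerance $L^{-3}$ in (3.1) by a polynomially small error. This is what allows continuation in $v$.

**Lemma 3.3.** *Let $v$ be regular, take any NPMLE, and put $\theta=\max\{\theta_0,\log(n\pi_0)\}$. Suppose $\theta\le\theta_1$. Then $h_i=(1+\mathsf o)w_i(\theta)$ for all $i$, and a neighborhood of $v$ in $V$ is regular. If there is a central contact, then also*

$$\tau=\mathsf o,\qquad p_i^0=(1+\mathsf o)\,b_\theta(R_i),\qquad m(v,\theta)=1+\mathsf o.\tag{3.7}$$

*Proof.* Without a central contact, $A=[n]$ and $\theta=\theta_0$, so $h_i=1-\mathsf o=(1+\mathsf o)w_i(\theta)$.

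Suppose there is a central contact. We always have $p_i^0\le\min\{k(\tau,X_i),(n\pi_0)^{-1}\}$. The first bound is attained up to a factor $1+\mathsf o$ when $i\in A$, by Lemma 3.1(2). The second is attained up to such a factor when $i\notin A$, by (3.5). Since $k(\tau,X_i)\le e^{-\theta_0}$, we get

$$p_i^0=(1+\mathsf o)\,\tilde b_i,\qquad \tilde b_i=\min\{k(\tau,X_i),e^{-\theta}\}.$$

With $b_i=b_\theta(R_i)$,

$$|\log(\tilde b_i/b_i)|\le|\tau\cdot X_i|+|\tau|^2/2=o(1).$$

Thus $\sum_ib_i=1+o(1)$, and $(v,\theta)$ is admissible. By (2.3), $\tau=\sum_ip_i^0X_i$. Taking the inner product with $\tau$ and using parts 2 and 3 of Lemma 2.2 gives

$$\begin{aligned}|\tau|^2&\le\mathsf o\,|\tau|+\sum_ib_i\,\tau\cdot X_i+\{1+o(1)\}\sum_ib_i\big\{(\tau\cdot X_i)^2+|\tau|^2|\tau\cdot X_i|\big\}\\&\le\mathsf o\,|\tau|+\{1-\kappa+o(1)\}|\tau|^2.\end{aligned}$$

Hence $\tau=\mathsf o$, so $k(\tau,X_i)=(1+\mathsf o)e^{-R_i}$. The formulas for $p_i^0$ and $h_i$ follow, and Lemma 2.2(1) gives the formula for $m$.

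In both cases (3.1) holds with strict inequality. By continuity it persists near $v$. □

## 4 The Regularization Path

This section joins the fixed-variance descriptions into a path. We first locate the jump, then prove that births are irreversible, and finally compute the limiting profiles. A dot denotes differentiation in $s=\log v$, and we write

$$u_i=\log h_i,\qquad D_a=\frac12\sum_ip_i^a|X_i-t_a|^2.$$

By (3.2) and (2.5), $D_j=\mathsf o$ for $j\in A$, whereas $D_0\ge\theta_0$. This difference makes the crossing transversal.

### 4.1 The jump at capacity

**Lemma 4.1.** *Let $v^*$ be regular with $A(v^*)=[n]$. All sufficiently close $v\in V$ are regular. If $v^*$ is of type III, so are these $v$. If $v^*$ is of type II, they are of type III for $v>v^*$ and of type I for $v<v^*$.*

*Proof.* There is an NPMLE with $\pi_0=0$, so Lemma 3.3 gives regularity nearby.

Treat $u\in\mathbb R^n$ and $s$ as free variables in the field $\sum_ie^{u_i}k(t,e^{s/2}Z_i)$. Each contact at $v^*$ is a nondegenerate maximum. It therefore continues to a local maximum for nearby $(u,s)$, with smooth logarithmic height $F_a(u,s)$. By compactness, the global maximum of the field is attained only at such continued points. At the base point, the envelope theorem in the coordinate $t/\sqrt v$ gives

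$$\nabla_uF_a=p^a,\qquad \partial_sF_a=-D_a.$$

By (3.4), the equations $F_1=\dots=F_n=0$ have a unique local solution $u^*(s)$. Its derivative at the base point is $(P^\top)^{-1}(D_1,\dots,D_n)^\top$, whose coordinates are all $\mathsf o$. Since $P^{-1}\mathbf 1$ is positive, (2.2) continues to have a positive solution on the $n$ noncentral maxima. Consequently $u^*(s)$ is the true vector of log heights whenever its field is at most one.

In type III this holds for all nearby $s$, with no further contact. In type II,

$$\frac d{ds}F_0(u^*(s),s)=p^0\cdot\dot u^*-D_0\le\mathsf o-\theta_0<0$$

at the base point. Just to the right of $v^*$ the central maximum is below one, which gives type III. Just to the left, $A(v)=[n]$ would force $u(v)=u^*(s)$, by continuity and local uniqueness. The central maximum would then exceed one, which is impossible. These variances are therefore of type I. □

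*Proof of Theorem 1.1.* By Lemmas 3.1 and 3.2, every $v\ge v_+$ is of type III, with $h_i=1-\mathsf o$. In particular $v_+$ is regular.

Let $v_\dagger$ be the infimum of those $v\in V$ for which $(v,v_+]$ consists of regular variances of type III. Lemma 4.1 gives $v_\dagger<v_+$. By continuity, $v_\dagger$ is regular, $A(v_\dagger)=[n]$, and $h_i(v_\dagger)=1-\mathsf o$. We cannot have $v_\dagger=v_-$, since that would give $\Gamma(0)\ge(1-\mathsf o)\sqrt n$. Lemma 4.1 now excludes type III at $v_\dagger$, so $v_\dagger$ is of type II. This proves part 1 and the description of the segment.

Apply Lemma 3.3 to the endpoint $G_+$, where $\pi_0=0$. It gives

$$\tau=\mathsf o,\qquad p_i^0=(1+\mathsf o)e^{-R_i},\qquad m(v_\dagger,\theta_0)=1+\mathsf o.$$

Equation (2.7) yields (1.2), and Lemma 3.2 yields (1.3).

Just below $v_\dagger$, the variances are of type I and the NPMLE is unique. Any limit point from the left gives zero mass to some $B_i$ with $i\ge1$, and so equals $G_-$. Any limit point from the right has no central mass, and so equals $G_+$. This proves part 3.

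It remains to prove (1.4). Put $R_{\min}=\min_iR_i$. Since $\sum_ie^{-R_i}=1+\mathsf o$,

$$J_n=(1+\mathsf o)\,\frac1n\sum_ie^{-(R_i-R_{\min})}.$$

We may argue along subsequences. If $d/L\to\infty$, then $v_\dagger\sim2L/d$, and chi-square moderate deviations give $\min_i|Z_i|^2=d-\{2+o_{\mathbb P}(1)\}\sqrt{dL}$. All but $o_{\mathbb P}(n)$ observations have $|Z_i|^2=d+o(\sqrt{dL})$. For these,

$$R_i-R_{\min}=\{2+o_{\mathbb P}(1)\}\sqrt{L^3/d}.$$

If $d/L$ is bounded, chi-square large deviations instead make $R_i-R_{\min}$ of order $L$ for all but $o_{\mathbb P}(n)$ indices. Every summand is at most one, so (1.4) follows in both cases. □

**Remark 4.2.** At $v_\dagger$, the posterior mean for observation $i$ is $\sum_an\pi_ap_i^at_a=n\pi_iX_i+\mathsf o$, by (3.3) and $\tau=\mathsf o$. By (3.5), this equals $X_i+\mathsf o$ under $G_+$ and $(1-e^{R_{\min}-R_i})X_i+\mathsf o$ under $G_-$.

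### 4.2 Continuation to the one-atom fit

In this subsection and the next, assume $d\ge(2+\delta)L$, so that $\theta_1=L$.

**Lemma 4.3.** *Every $v\in[v_-,v_\dagger)$ is regular and of type I. On this interval, (3.7) holds with $\theta=\log(n\pi_0)$, equation (1.6) holds, and*

$$R_i\ge\theta-\mathsf o\quad(i\in A),\qquad R_i\le\theta+\mathsf o\quad(i\notin A).\tag{4.1}$$

*Moreover, $A(v_-)=\varnothing$, and for $v\le v_-$ the unique NPMLE is a point mass near the origin.*

*Proof.* Since $\pi_0\le1$, the hypothesis $\theta\le\theta_1$ in Lemma 3.3 is automatic. The regular set is therefore open as well as closed in $V$. It contains $v_+$, so it equals $V$.

The set $\{v\in V:A(v)=[n]\}$ is closed and omits a left neighborhood of $v_\dagger$. If it met $[v_-,v_\dagger)$, it would have a largest element there. Lemma 4.1 rules this out, so every such variance is of type I.

Let $\theta$ be as in Lemma 3.3. For $i\in A$, the relations $h_i=1-\mathsf o$ and $h_i=(1+\mathsf o)w_i(\theta)$ give the first bound in (4.1). For $i\notin A$, (3.5) and (3.7) give

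$$1+\mathsf o=n\pi_0p_i^0\le(1+\mathsf o)e^{\theta-R_i},$$

which is the second bound. Such an index exists and has $R_i\ge2\theta_0$. Hence $\theta>\theta_0$, and so $\theta=\log(n\pi_0)$. Substituting (3.7) in (3.5) gives (1.6).

At $v_-$ we have $1\ge\Gamma(0)\ge(1-\mathsf o)\,n\min\{n^{-1/2},e^{-\theta}\}$. Thus $\theta\ge L-\mathsf o$, and (4.1) gives $A=\varnothing$. The NPMLE at $v_-$ is then the point mass at the sample mean $\bar X$.

For any $v$, the optimality field of $\delta_{\bar X}$ at the point $\bar X+t/\sqrt v$ equals

$$\frac1n\sum_i\exp\Big\{t\cdot(Z_i-\bar Z)-\frac{|t|^2}{2v}\Big\}.$$

As observed in [Rad26, Section 2.1], this is strictly increasing in $v$ for $t\ne0$. For $v<v_-$ it is therefore below one except at $t=0$. Hence $\delta_{\bar X}$ is the unique NPMLE, and $|\bar X|$ is no larger than at $v_-$. □

### 4.3 Irreversibility of births

The approximation (1.6) does not prevent an atom from appearing and disappearing repeatedly within its error term. To exclude this, define

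$$g_i(v)=n\pi_i+\max_{B_i}\Gamma-1,\qquad v\in[v_-,v_\dagger).$$

This function is continuous. It is negative when $i\notin A$ and equals $n\pi_i$ when $i\in A$.

**Proposition 4.4.** *Outside a finite set of variances, $g_i$ is continuously differentiable, and $\dot g_i>0$ whenever $|g_i|<1/4$.*

*Proof.* The real field with exponentiation is o-minimal [Wil96]. Its definable subsets of $\mathbb R$ are finite unions of points and intervals, and its definable functions of one variable are $C^1$ off a finite set [vdD98, Chapter 7]. The heights, contacts, masses and $g_i$ are definable with the sample as parameters, because the optimality condition for an $n$-atom measure is a first-order formula. We may therefore work on an interval where $A$ is constant and all these quantities are $C^1$.

For $a\in A\cup\{0\}$, put $z_i^a=X_i-t_a$ and $\xi_a=\sqrt v\,\frac d{ds}(t_a/\sqrt v)$. Then

$$y_i^a:=\frac d{ds}\log p_i^a=\dot u_i-\frac{|z_i^a|^2}2+z_i^a\cdot\xi_a.$$

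Differentiating $\sum_ip_i^a=1$, $\sum_ip_i^az_i^a=0$ and (2.2) gives

$$\sum_ip_i^a\dot u_i=D_a,\qquad \xi_a=\sum_ip_i^ay_i^az_i^a,\qquad \sum_a(\dot\pi_a+\pi_ay_i^a)\,p_i^a=0.\tag{4.2}$$

Set $\rho=-\dot\pi_0/\pi_0$ and $S=1+|\rho|+\max_i|\dot u_i|$. The rate $\rho$ can be very large near $v_\dagger$, so we measure errors relative to $S$.

*Step 1: the mass derivatives.* The middle equation in (4.2) can be written as

$$\{I_d-\Sigma(t_a)\}\xi_a=\sum_ip_i^a\big(\dot u_i-|z_i^a|^2/2\big)z_i^a.$$

Lemma 3.1(1) therefore gives $|\xi_a|+|y_i^a|\le CL^2S$. For $j\in A$, the first equation in (4.2) and (3.2) give $\dot u_j=\mathsf oS$. Since $z_j^j=\mathsf o$, also $y_j^j=\mathsf oS$.

The rows of the last equation indexed by $A$, together with (3.4), give $|n\dot\pi_j|\le CL^2S$. Inserting this bound in every row and using (3.3), we obtain

$$n\dot\pi_i=n\pi_0p_i^0\,(\rho-y_i^0)+\mathsf oS\qquad(1\le i\le n).\tag{4.3}$$

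For $i\notin A$, the left side vanishes and $n\pi_0p_i^0=1+\mathsf o$. Using $\tau=\mathsf o$, we conclude that

$$y_i^0=\begin{cases}\rho+\mathsf oS,&i\notin A,\\-R_i+X_i\cdot\xi_0+\mathsf oS,&i\in A.\end{cases}\tag{4.4}$$

*Step 2: the central location barely moves.* Substituting (4.4) and (3.7) in the middle equation of (4.2) gives

$$\xi_0=\rho\sum_{i\notin A}b_iX_i-\sum_{i\in A}b_iR_iX_i+\Big(\sum_{i\in A}b_iX_iX_i^\top\Big)\xi_0+\mathsf oS.$$

By (4.1), the set $[n]\setminus A$ differs from $\{i:R_i\le\theta\}$ only within $E=\{i:|R_i-\theta|\le\epsilon\}$, for some $\epsilon=\mathsf o$. For $E'\subseteq E$ and $l\in\{0,1\}$, Cauchy–Schwarz and parts 2 and 4 of Lemma 2.2 give

$$\Big|\sum_{i\in E'}b_iR_i^lX_i\Big|^2\le CL^2\min\{2,\ C\epsilon d+\mathsf o\}\,(CL/d+\mathsf o)=\mathsf o.$$

With Lemma 2.2(3), this makes the first two sums in the equation for $\xi_0$ equal to $\mathsf o$. The matrix in that equation has norm at most $1-\kappa/2$. Hence $\xi_0=\mathsf oS$, and

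$$\dot u_i=\rho+R_i+\mathsf oS\quad(i\notin A),\qquad n\dot\pi_i=n\pi_0p_i^0(\rho+R_i)+\mathsf oS\quad(i\in A).\tag{4.5}$$

In particular, $S\le C(|\rho|+L)$.

*Step 3: a lower bound on $\rho$.* Let $q=\sum_{i\notin A}p_i^0>0$. This can be far smaller than $\mathsf o$, so we need an error bound that retains the factor $q$. The first equations in (4.2), for $j\in A$, read

$$P^\top\dot u_A=D_A-e,\qquad e_j=\sum_{i\notin A}p_i^j\dot u_i.$$

Here $\|D_A\|_\infty=\mathsf o$, and (3.3) gives $\|e\|_1\le\mathsf o\,(n-|A|)S$. By (3.6), $(n-|A|)\|p^0\|_\infty\le2q$. Applying the $\ell_\infty$ bound in (3.4) to $D_A$ and the $\ell_1$ bound to $e$, we get

$$\Big|\sum_{j\in A}p_j^0\dot u_j\Big|\le\mathsf o\,(1+qS).$$

The first equation in (4.2) with $a=0$, together with (4.5), now gives

$$q\rho\ge\sum_{j\in A}p_j^0R_j-\mathsf o\,(1+qS).$$

If $q\ge1/2$, this implies $\rho\ge-\mathsf oS$. If $q<1/2$, the sum is at least $\theta_0$ and absorbs the constant error, with the same conclusion. Since $S\le C(|\rho|+L)$, we obtain $\rho\ge-1$. Therefore

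$$\rho+R_i\ge cS\qquad(1\le i\le n).\tag{4.6}$$

*Step 4: the sign of $\dot g_i$.* Suppose $|g_i|<1/4$. If $i\in A$, then $n\pi_0p_i^0\ge1/2$ by (3.5). Equations (4.5) and (4.6) give $\dot g_i=n\dot\pi_i>0$.

If $i\notin A$, then $h_i\ge1/2$ by (3.2). The maximum of $\Gamma$ in $B_i$ is interior and nondegenerate. The envelope theorem and (3.2) give $\dot g_i=h_i\dot u_i+\mathsf oS$, which is again positive. □

### 4.4 Proof of the whole-path theorem

*Proof of Theorem 1.2.* Theorem 1.1, Lemma 3.2 and Lemma 4.3 give uniqueness at every $v\ne v_\dagger$, and continuity follows. Lemma 4.3 also gives (1.6) on $[v_-,v_\dagger)$. For $v<v_-$, both $n\pi_i$ and $(1-ne^{-R_i})_+$ vanish.

Each $g_i$ is continuous and negative at $v_-$. By Proposition 4.4, it is strictly increasing on every interval where $|g_i|<1/4$. It therefore has at most one zero, and is negative before that zero and positive after it. Let $v_i$ be the zero, or $v_\dagger$ if there is none.

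For $v<v_\dagger$, we then have $\pi_i>0$ exactly when $v>v_i$. This proves (1.5). Since $A(v)\ne[n]$ for all $v\in[v_-,v_\dagger)$, some $v_i$ equals $v_\dagger$. The support size below $v_\dagger$ is $1+\#\{i:v_i<v\}\le n$, and above $v_\dagger$ it is $n$. □

### 4.5 Limiting profiles and the dimension threshold

*Proof of Corollary 1.3.* The hypotheses give $v\sim2L/d$, so $v\in V$ and $\tilde\sigma:=v\sqrt{d/2}\sim\sigma_n$. Write $R=vd/2-\tilde\sigma Y_n$. Then $Y_n$ has mean zero and variance one, and converges in law to $Y$. For $x\in\mathbb R$, put $\theta(x)=vd/2-\tilde\sigma x$. Exactly,

$$m(v,\theta(x))=ne^{-vd/2}\,\mathbb E\,e^{\tilde\sigma\min(x,Y_n)}.$$

It follows that

$$\tilde\sigma^{-1}\log m(v,\theta(x))\longrightarrow\zeta_\sigma(x)-\zeta_\sigma(y).\tag{4.7}$$

For $0<\sigma<\infty$ this is bounded convergence. For $\sigma=0$ it follows by Taylor expansion and the second-moment bound. For $\sigma=\infty$ it follows from $\mathbb P\{Y_n>x\}\to\Phi(-x)>0$.

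The assumption $\log d=o(L)$ gives $\mathsf o=o(\tilde\sigma)$. Taking $x>y$ in (4.7) and using $n(1+v)^{-d/2}\ge m(v,\theta(x))$ shows that $v<v_\dagger$, by (1.2).

By Lemma 4.3, $\theta=\log(n\pi_0)$ solves $m(v,\theta)=1+\mathsf o$. Monotonicity of $m$ and (4.7) give $\theta=\theta(x_n)$ with $x_n\xrightarrow{\mathbb P}y$. Consequently

$$\pi_0=(1+\mathsf o)\,\frac{e^\theta m(v,\theta)}n=(1+\mathsf o)\,\mathbb E\,e^{-\tilde\sigma(x-Y_n)_+}\Big|_{x=x_n}\xrightarrow{\mathbb P}\Pi_\sigma(y).$$

By (1.6) and (4.1), an observation has its own atom if $R_i>\theta+\mathsf o$, and has none if $R_i<\theta-\mathsf o$. The law of large numbers gives $\widehat K_n/n\xrightarrow{\mathbb P}\Phi(y)$. □

Finally, below dimension $2\log n$ a single central atom is not enough along the whole path.

**Proposition 4.5.** *Let $0<\delta\le1$ and $\delta L\le d\le(2-\delta)L$, and put $v=1+\delta/5$. With probability tending to one, $v<v_\dagger$ and no NPMLE at $v$ has the form (1.5)–(1.6).*

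*Proof.* We have $vd/2\le(1-\delta/4)L$, so (1.2) gives $v<v_\dagger$. If an NPMLE had the stated form, then $n\pi_j\le2$ for $j\ge1$, and

$$M_i\le\{1+o(1)\}\Big\{e^{-R_i}+\frac2n+\frac2n\sum_{j\ne i}k(X_j,X_i)\Big\}.$$

All but $o_{\mathbb P}(n)$ indices have $R_i=\{1+o(1)\}vd/2$. For these, $1/n=o(e^{-R_i})$. Also, for $j\ne i$,

$$\mathbb E[k(X_j,X_i)\mid X_i]=(1+v)^{-d/2}e^{-R_i/(1+v)}\le e^{-R_i-cd},$$

because $\log(1+v)+v/(1+v)-v\ge0.1$ on $[1,6/5]$.

Markov's inequality now gives $M_i\le\{1+o(1)\}e^{-R_i}$ for all but $o_{\mathbb P}(n)$ indices. For these, $p_i(\tau)\ge\{1-o(1)\}/n$. Thus

$$\operatorname{tr}\Sigma(\tau)=\sum_ip_i(\tau)|X_i-\tau|^2\ge\{1-o_{\mathbb P}(1)\}\,vd>d.$$

By (2.3), $\tau$ is not a maximum of $\Gamma$. This contradicts $\pi_0>0$. □
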